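# A Short Proof, with Corrections, of the Bias and Variance Expansions of a Kernel Variogram Estimator for Clustered Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Menezes, García-Soidán and Febrero-Bande (2008) stated bias and variance expansions for a kernel variogram estimator that downweights clustered locations. We give a short derivation at a fixed positive lag, under their random design and convergence rates, with a neighbourhood radius proportional to the scale of the region. A single concentration lemma removes the random neighbour counts and the random denominator. Both published statements fail in general, so we prove corrected forms. Under the original assumptions we obtain consistency, and the published bias formula with an added term caused by a displacement of the mean lag. If the design density has bounded variation, that term is $(d-1)c_K\gamma'(u)h^2/u+o(h^2)$. If the covariances of squared increments have an integrable envelope, the published variance formula holds. Examples show that neither extra condition can simply be omitted.

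*Key words:* cluster, design bias, kernel method, U-statistic, variogram

## 1. Introduction

The variogram describes how the difference between two measurements of a spatial variable grows with their separation. Kriging predictors are computed from it, so errors in its estimation carry over to prediction; see Cressie (1993). When sampling is concentrated in a few areas, these areas supply most of the pairs of observations and may dominate the estimate.

To counter this, Menezes *et al.* (2008) studied a kernel estimator in which each pair is weighted according to the number of neighbours of its two points. Their main results are expansions of its bias (their theorem 1) and variance (their theorem 2). The proofs treat five random sums separately. For each, they integrate over all $n$ locations and evaluate a binomial sum, relying on the arguments of García-Soidán *et al.* (2004) to pass from random sums to their means.

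Our approach is to remove the counts before any calculation is made. Outside an event of negligible probability, all the normalized weights are simultaneously close to weights that depend on two locations only. The leading terms then come from one polar substitution. A reflection of a single location handles the first-order term of the bias, with no further restriction on the bandwidth.

The published theorems cannot be proved exactly as stated, because both have counterexamples. What we prove is the following.

- Under the original assumptions, the estimator is consistent, and the published bias formula holds once a term for the mean lag is added.
- If the design density has bounded variation, this term is explicit. The published bias formula is then correct precisely when $d=1$ or $\gamma'(u)=0$.
- If the covariances of squared increments have an integrable envelope, the published variance formula is correct.

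Section 2 defines the estimator and reviews related work, and section 3 lists the assumptions. The theorems are stated in section 4, with their consequence for the bandwidth in section 4.1. Section 5 contains the counterexamples and section 6 the proofs.

## 2. Variogram estimators

Let $Z$ be an intrinsic and isotropic process on $\mathbb R^d$, so that its increments have mean zero and
$$\mathrm E[(Z(x)-Z(y))^2]=2\gamma(\|x-y\|).$$
Given observations at $x_1,\dots,x_n$, write $r_{ij}=\|x_i-x_j\|$. We consider weighted averages
$$\hat\gamma(u)=\frac12\sum_{i,j}p_{ij}\,[Z(x_i)-Z(x_j)]^2,\qquad p_{ij}=\frac{w_{ij}}{S},\qquad S=\sum_{i,j}w_{ij}.\tag{1}$$

Indicator weights give the estimator of Matheron (1963). Kernel weights were used for covariances by Hall *et al.* (1994) and Hall & Patil (1994), and for isotropic variograms by García-Soidán *et al.* (2004); Bilchouris & Olenko (2024) survey these methods. Kovitz & Christakos (2004) decluster by means of Voronoi cells. The weights of Menezes *et al.* (2008), also treated in Menezes (2005), are
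$$w_{ij}=\frac{n}{\sqrt{n_in_j}}\,K\!\left(\frac{u-r_{ij}}h\right),\qquad n_i=\#\{k:r_{ik}\le\delta\}.\tag{2}$$
Here $K$ is a bounded symmetric density vanishing outside $[-C,C]$, $h$ is the bandwidth and $\delta$ is the neighbourhood radius. We have inserted a factor $n$, which cancels in (1). Put $c_K=\int t^2K(t)\,dt$ and $d_K=\int K(t)^2\,dt$.

The estimator exists only when $S>0$, an event whose probability will be shown to tend to one. Its moments, and those of the *mean lag*
$$\bar r=\sum_{i,j}p_{ij}r_{ij},$$
are understood conditionally on this event.

The published bias formula is
$$\mathrm E[\hat\gamma(u)]=\gamma(u)+\tfrac12c_K\gamma''(u)h^2+o(h^2).\tag{3}$$
The term missing from (3) is an instance of the familiar design bias of Nadaraya–Watson smoothers (Fan, 1992). Reporting a binned variogram at the mean lag of each bin is also established practice; see, for example, SAS Institute (n.d.).

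Our tools are standard as well. They are the inequality of Hoeffding (1963), the graph expansion of moments used for geometric U-statistics (see Penrose, 2003), and the device of altering one observation (as in Efron & Stein, 1981). The contribution lies in combining them for (2). We know of no earlier proof for these weights other than that of the original authors.

## 3. Assumptions

The lag $u>0$ is fixed throughout. Conditions (A1)–(A7) are those of Menezes *et al.* (2008), whose asymptotic framework comes from Hall *et al.* (1994).

- **(A1)** The observation region is $\lambda D_0$, where $D_0\subset\mathbb R^d$ is fixed and bounded and $\lambda=\lambda_n\to\infty$.
- **(A2)** $x_i=\lambda V_i$, where the $V_i$ are independent with density $f_0$ on $D_0$, and are independent of $Z$.
- **(A3)** $f_0$ lies between two positive constants on $D_0$. We set $f_0=0$ elsewhere.
- **(A4)** $\gamma$ is three times continuously differentiable on $(0,\infty)$.
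- **(A5)** For a bounded, continuously differentiable function $g$,
$$\mathrm{Cov}\big[(Z(x_i)-Z(x_j))^2,(Z(x_k)-Z(x_l))^2\big]=g(x_i-x_j,\,x_i-x_k,\,x_i-x_l).$$
For each $s>0$, $g(y_1,y_2,y_3)\to0$ as $\min(\|y_2\|,\|y_3\|)\to\infty$, uniformly over $\|y_1\|\le s$ and $\|y_2-y_3\|\le s$.
- **(A6)** $h+\lambda^{-1}+\lambda^dn^{-1}+(nh)^{-1}\to0$.
- **(A7)** $\delta=\lambda a$ for a fixed $a>0$.

Condition (A7) is not listed in the published theorem 1, but it is explicitly invoked in its proof. We therefore assume it in both theorems.

Under (A5), the envelope
$$\bar g(y)=\sup\{|g(y_1,y-y_2,y)|:\|y_1\|,\|y_2\|\le2u\}$$
is bounded and tends to zero at infinity. The second parts of our theorems use one further condition each.

- **(B1)** $f_0$ has bounded variation, that is, $\int|f_0(v+z)-f_0(v)|\,dv\le M\|z\|$ for some $M$ and all $z$.
- **(B2)** $\int_{\mathbb R^d}\bar g(y)\,dy<\infty$.

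Condition (B1) covers Lipschitz densities on convex regions and finite mixtures of uniform densities on convex sets. Condition (B2) holds for a stationary Gaussian process whose covariance is $O(r^{-s})$ with $s>d/2$. Integrability conditions on fourth-order moments are usual in this area; compare Li *et al.* (2008).

## 4. Main results

**Theorem 1.** *Assume (A1)–(A4), (A6) and (A7), and let $b_n=\mathrm E[\bar r]-u$. Then $\mathrm P(S>0)\to1$, $b_n=o(h)$ and*
$$\mathrm E[\hat\gamma(u)]=\gamma(u)+\gamma'(u)\,b_n+\tfrac12c_K\gamma''(u)h^2+o(h^2).\tag{4}$$
*If (B1) also holds, then $b_n=(d-1)c_Kh^2/u+o(h^2)$, so that*
$$\mathrm E[\hat\gamma(u)]=\gamma(u)+\tfrac12c_K\Big\{\gamma''(u)+\frac{2(d-1)}u\gamma'(u)\Big\}h^2+o(h^2).\tag{5}$$

*Remark 1.* The derivation of (3) in Menezes *et al.* (2008) discards the linear term in the Taylor expansion of $\gamma$. However, that term is integrated against a Jacobian $(u-th)^{d-1}$, which is not even in $t$ when $d\ge2$. This accounts for the difference between (3) and (5).

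For the variance, let $d\theta$ denote surface measure on the unit sphere (counting measure on $\{-1,1\}$ if $d=1$), and let $H(v)=\mathrm P(\|V_1-v\|\le a)$. The constants of the published theorem are
$$A_d=\int d\theta,\qquad B_d(u)=\int g(u\theta,0,u\theta)\,d\theta,\qquad C_d(u)=\iint g(u\theta,0,u\theta')\,d\theta\,d\theta',$$
$$D_d(u)=\int_{\|y\|\le\delta}\iint g(u\theta,y-u\theta',y)\,d\theta\,d\theta'\,dy,$$
together with $E_d$, $F_d$ and $G_d$. These three equal
$$\int \frac{f_0^k}{H^2}\Big/\Big(\int \frac{f_0^2}{H}\Big)^2$$
for $k=2$, $3$ and $4$, respectively.

**Theorem 2.** *Assume (A1)–(A7). Then $\mathrm{Var}[\hat\gamma(u)]\to0$, and hence $\hat\gamma(u)$ is consistent. If (B2) also holds, then*
$$\mathrm{Var}[\hat\gamma(u)]=\frac{B_d(u)d_KE_d}{2u^{d-1}A_d^2}\,\frac{\lambda^d}{n^2h}+\frac{C_d(u)F_d}{A_d^2}\,\frac1n+\frac{D_d(u)G_d}{4A_d^2}\,\frac1{\lambda^d}+o\Big(\frac{\lambda^d}{n^2h}+\frac1n+\frac1{\lambda^d}+h^4\Big).\tag{6}$$

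*Remark 2.* Formula (6) is the published one. Since (A6) gives $n^{-1}=o(\lambda^{-d})$, its middle term is absorbed by the remainder and need not be computed.

### 4.1. Bandwidth selector $h$

Assume (A1)–(A7), (B1) and (B2), and put $\beta(u)=\gamma''(u)+2(d-1)\gamma'(u)/u$. If $\beta(u)\ne0$ and $B_d(u)>0$, the leading terms of the mean square error given by (5) and (6) are minimized at
$$h_{\rm opt}(u)=\left[\frac{B_d(u)d_KE_d}{2u^{d-1}A_d^2c_K^2\beta(u)^2}\right]^{1/5}n^{-2/5}\lambda^{d/5}.$$
Thus the published selector keeps its rate, but $\gamma''$ must be replaced by $\beta$.

## 5. Counterexamples

The first example refutes (3) in the plane. The other two show that (B1) and (B2) cannot be deleted from the theorems. We do not claim that these conditions are the weakest possible.

*Example 1 (the missing term).* Let $f_0$ be uniform on the unit square, and let $Z$ be Lévy's Brownian field with $\gamma(r)=r$. Formula (3) predicts a bias $o(h^2)$, whereas (5) gives $c_Kh^2/u+o(h^2)$. For the uniform kernel on $[-1,1]$, this reflects the fact that a uniform point of the annulus $u-h\le\|x\|\le u+h$ has mean norm $u+h^2/(3u)$.

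*Example 2 (a rough density).* Take $d=1$, $D_0=[0,1]$, $u=a=1$, $\gamma(r)=r$ and $K$ uniform on $[-1,1]$. Then $H=1$ on $D_0$ and the bias equals $b_n$. Set
$$s_k=2^{8^k},\qquad \nu_k=s_k^3+s_k^2/4,\qquad f_0(v)=1+\sum_{k\ge1}s_k^{-1/4}\cos(2\pi\nu_kv)\quad(v\in D_0).$$
This density is continuous on $D_0$ and lies between $1/2$ and $3/2$. For $s_k^{12}\le n<s_{k+1}^{12}$, take $h=1/s_k$ and $\lambda=s_k^2$, so that (A6) holds. By orthogonality,
$$\Phi(z):=\int f_0(v)f_0(v-z)\,dv=1+\tfrac12\sum_js_j^{-1/2}\cos(2\pi\nu_jz)+O(|z|).$$

Put $z=(1+ht)/\lambda$, with $|t|\le1$. The terms with $j\ne k$ and the remainder together vary with $t$ by $O(h^2)$. The term $j=k$ equals $-\frac12h^{1/2}\sin\{2\pi(1+h/4)t\}$. Hence $\int tK(t)\Phi(z)\,dt\sim h^{1/2}/(4\pi)$. Formulas (8) and (10) of section 6, in which $\varepsilon=O(h^4)$ here, give
$$b_n\sim\frac{h^{3/2}}{4\pi\Phi(0)}.$$
The bias is therefore not even $O(h^2)$.

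*Example 3 (long memory).* Take $d=1$, $f_0$ uniform on $[0,1]$, $u=\pi$, $\lambda=n^{1/2}$ and $h=n^{-1/4}$. Let $Z$ be stationary and Gaussian with covariance $c(r)=(1+r^2)^{-1/4}\cos r$, which is a product of two covariances. Then
$$g(y_1,y_2,y_3)=2\,[c(y_2)+c(y_3-y_1)-c(y_3)-c(y_2-y_1)]^2,$$
and (A1)–(A7) hold. For all signs $\theta,\theta'$,
$$g(\pi\theta,y-\pi\theta',y)=32\,|y|^{-1}\cos^2y+O(y^{-2})\qquad(|y|\to\infty).$$

The choices $a=1$ and $a=2$ give the same estimator, since every $n_i$ equals $n$. They also give the same constants in (6), except that the two values of $D_1(u)$ differ by $128\log2+o(1)$. As the remainder in (6) is $o(\lambda^{-1})$, the formula fails for at least one of these choices.

## 6. Proofs

We write $f=f_0$, and $X\lesssim Y$ means $X\le cY$ with a constant $c$ independent of $n$. We take $n$ large, and in particular $Ch<u$, so that all sums run over ordered pairs $i\ne j$. Put
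$$t_{ij}=\frac{r_{ij}-u}h,\qquad\rho=\frac h{\lambda^d},\qquad N=n^2\rho,\qquad\kappa=\frac1N+\frac1n,\qquad\varepsilon=\kappa^{1/3}.$$
By (A6), $N=(nh)(n\lambda^{-d})\to\infty$, so $\kappa\to0$.

Let $I_{ij}$ be the indicator of $|t_{ij}|\le C$. Since $f$ is bounded, the volume of a spherical shell gives
$$\mathrm E[I_{ij}\mid V_i]\lesssim\rho.\tag{7}$$
The function $H$ is continuous, and it is positive on the compact support of the law of $V_1$. Hence $H\ge\eta$ on a neighbourhood of that support, for some $\eta>0$.

When $S=0$, set all $p_{ij}=0$. We work with the unconditional moments of
$$Y=\sum p_{ij}\big\{\tfrac12[Z(x_i)-Z(x_j)]^2-\gamma(u)\big\},$$
which equals $\hat\gamma(u)-\gamma(u)$ if $S>0$ and vanishes otherwise.

### 6.1. Proof of theorem 1

*Simplifying the weights.* Replacing each $n_i$ by $nH(V_i)$ leads us to define
$$\tilde w_{ij}=\frac{K(t_{ij})}{\sqrt{H(V_i)H(V_j)}},\qquad U(\psi)=\sum\tilde w_{ij}\psi(t_{ij}),\qquad m=\mathrm E\,U(1),$$
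for bounded measurable $\psi$ on $[-C,C]$. Let $\phi=f/\sqrt H$, taken as zero off the support, and let $\Phi(z)=\int\phi(v)\phi(v-z)\,dv$. The function $\Phi$ is continuous, because $\phi$ is bounded and translation is continuous in $L^1$.

Substitute $V_2=V_1-r\theta/\lambda$ with $r=u+ht$. The Jacobian is $\rho r^{d-1}$, so
$$\mathrm E\,U(\psi)=n(n-1)\rho\iint\psi(t)K(t)\,r^{d-1}\Phi(r\theta/\lambda)\,d\theta\,dt.\tag{8}$$
Consequently, for fixed $\psi$,
$$m\sim Nu^{d-1}A_d\int\frac{f^2}H,\qquad\frac{\mathrm E\,U(\psi)}m\to\int\psi K.\tag{9}$$

**Lemma 1.** *The following hold uniformly over $|\psi|\le1$.*

*(i) For each integer $q\ge1$, $\mathrm E[\{U(\psi)-\mathrm EU(\psi)\}^{2q}]\lesssim N^{2q}\kappa^q$.*

*(ii) On an event $\Omega$ with $\mathrm P(\Omega^c)\lesssim\kappa^4$, we have $S>0$ and $p_{ij}=\{1+O(\varepsilon)\}\tilde w_{ij}/m$, uniformly in $i,j$.*

*(iii) In $L^2$,*
$$\Big\|\sum p_{ij}\psi(t_{ij})-\frac{\mathrm E\,U(\psi)}m\Big\|_2\lesssim\varepsilon.\tag{10}$$

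*Proof.* (i) Expand the power into products of $2q$ centred terms, each of size $\lesssim I_{ij}+\rho$. View the pairs $(i,j)$ in a product as the edges of a multigraph. The expectation factorizes over connected components, and it vanishes if some component has only one edge.

Consider a component with $e\ge2$ edges and $k$ vertices, so that $2\le k\le e+1$. Keep the factors on a spanning tree, bound the others by a constant, and integrate out the leaves one at a time using (7). This gives $O(\rho^{k-1})$. The vertices can be labelled in at most $n^k$ ways, and
$$n^k\rho^{k-1}=N^e\,N^{-(e+1-k)}\,n^{-(k-2)}\le N^e\kappa^{e-1}\le N^e\kappa^{e/2}.$$
Multiply over the components and sum over the finitely many shapes of multigraph.

(ii) Let $\Omega$ be the event that $|U(1)/m-1|\le\varepsilon$ and $|n_i/\{nH(V_i)\}-1|\le\varepsilon$ for all $i$. By Markov's inequality and (i) with $q=12$, the first requirement fails with probability $\lesssim\kappa^{12}\varepsilon^{-24}=\kappa^4$.

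Given $V_i$, the count $n_i-1$ is binomial with parameters $n-1$ and $H(V_i)\ge\eta$. Hoeffding's inequality says that a binomial variable with $k$ trials deviates from its mean by $s$ or more with probability at most $2e^{-2s^2/k}$. Since $\varepsilon\ge n^{-1/3}$, the second requirement fails with probability at most $2n\exp(-cn^{1/3})\lesssim\kappa^4$. On $\Omega$ we have $w_{ij}=\{1+O(\varepsilon)\}\tilde w_{ij}$, and hence $S=\{1+O(\varepsilon)\}m$.

(iii) On $\Omega$, $\sum p_{ij}\psi(t_{ij})=U(\psi)/m+O(\varepsilon)$, and (i) applies with $q=1$. Off $\Omega$, both terms in (10) are at most one in absolute value. ∎

*Derivation of (4).* By Taylor's formula,
$$\mathrm EY=\gamma'(u)\,h\,\mathrm E\sum p_{ij}t_{ij}+\tfrac12\gamma''(u)\,h^2\,\mathrm E\sum p_{ij}t_{ij}^2+O(h^3).$$
By (9) and (10), the two expectations tend to $0$ and $c_K$, respectively. Divide by $\mathrm P(S>0)$, which tends to one by lemma 1(ii). Since
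$$b_n=\frac{h\,\mathrm E\sum p_{ij}t_{ij}}{\mathrm P(S>0)},$$
we obtain (4) and $b_n=o(h)$.

*Evaluation of $b_n$.* We now need $\mathrm E\sum p_{ij}t_{ij}$ to within $o(h)$. Condition (A6) allows $h$ to be smaller than the error in (10), so we use the symmetry of $K$ instead.

For $v$ in the support of $f$, a unit vector $\theta$ and $|t|\le C$, put $v_t=v-(u+ht)\theta/\lambda$. Let $P(v,v')$ be the mean of $p_{12}$ over $V_3,\dots,V_n$ when $V_1=v$ and $V_2=v'$.

**Lemma 2.** *Uniformly in $v$, $\theta$ and $t$,*
$$P(v,v_t)\lesssim\frac1N,\qquad|P(v,v_t)-P(v,v_{-t})|\lesssim\frac1N\Big(\frac1n+\frac h\lambda\Big).$$

*Proof.* We may suppose $K(t)>0$. Compare the configurations with $V_2=v_t$ and with $V_2=v_{-t}$, keeping all other points the same and marking the second by a prime.

By Hoeffding's inequality, every count in both configurations is at least $\eta n/2$, except with probability $O(n^{-3})$. We may ignore this exception, since $p_{12}\le1$ and $n^{-3}\le(nN)^{-1}$. Then $K(t_{ij})\le w_{ij}\lesssim K(t_{ij})$.

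Let $R=\sum_{i,j\ge3}K(t_{ij})$. Among the indices $j\ge3$, let $L$ count those with $I_{2j}+I_{2j}'>0$, and let $J$ count those for which $V_j$ is within distance $a$ of exactly one of $v_t$ and $v_{-t}$. A given index is counted by $L$ with probability $O(\rho)$, and by $J$ with probability $O(h/\lambda)$.

Write $S=S_0+T$, where $T=2\sum_{j\ge3}w_{2j}\lesssim L$, and put $p_0=w_{12}/S_0$. Since $S_0\ge\max(w_{12},R)$ and $S\ge\max(T,R)$,
$$p_{12}\le p_0\lesssim\frac1{1+R},\qquad p_0-p_{12}=p_0\,\frac TS\lesssim\frac L{(1+R)^2}.$$
The same bounds hold with primes.

Because $K(t)=K(-t)$, the sums $S_0$ and $S_0'$ contain identical kernel factors. Only the counts differ, each by at most $1+J$. Hence $|p_0-p_0'|\lesssim p_0(1+J)/n$, and so
$$|p_{12}-p_{12}'|\lesssim\frac{1+J}{n(1+R)}+\frac L{(1+R)^2}.$$

Let $R_j\le R$ be the sum $R$ with point $j$ removed; it is independent of $V_j$. Note that $K(t_{ij})\ge\eta\,\tilde w_{ij}$. Applying (9) and lemma 1(i) with $q=4$ to the remaining $n-3$ points gives $\mathrm P(R_j<cN)\lesssim\kappa^4\lesssim N^{-2}$ for some $c>0$. Therefore $\mathrm E(1+R_j)^{-s}\lesssim N^{-s}$ for $s=1,2$, which proves the first claim.

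Finally, write $J$ and $L$ as sums of indicators, and replace $R$ by $R_j$ in the $j$th summand. This yields
$$\mathrm E|p_{12}-p_{12}'|\lesssim\frac{1+nh/\lambda}{nN}+\frac{n\rho}{N^2},$$
which is the second claim, as $n\rho=N/n$. ∎

The substitution used in (8) now gives
$$\mathrm E\sum p_{ij}\psi(t_{ij})=\int_{-C}^C\psi(t)\Big(1+\frac{ht}u\Big)^{d-1}Q(t)\,dt,$$
where
$$Q(t)=n(n-1)\rho\,u^{d-1}\iint f(v)f(v_t)P(v,v_t)\,dv\,d\theta.$$
By lemma 2, $Q$ is bounded. By lemma 2, (B1) and (A6), uniformly in $t$,
$$|Q(t)-Q(-t)|\lesssim\frac1n+\frac h\lambda=o(h).$$
Taking $\psi(t)=t^2$ shows that $\int t^2Q(t)\,dt\to c_K$. Taking $\psi(t)=t$, we conclude that
$$\mathrm E\sum p_{ij}t_{ij}=\frac12\int t\{Q(t)-Q(-t)\}\,dt+\frac{(d-1)h}u\int t^2Q(t)\,dt+O(h^2)=\frac{(d-1)c_K}u\,h+o(h).$$
This gives the stated value of $b_n$, and hence (5). ∎

### 6.2. Proof of theorem 2

*Reduction to the simplified weights.* By (A5), $\mathrm EY^2$ is bounded. As $\mathrm P(S=0)\lesssim\kappa^4$, we have $\mathrm{Var}[\hat\gamma(u)]=\mathrm{Var}\,Y+O(\kappa^4)$. We decompose $\mathrm{Var}\,Y$ by conditioning on $V=(V_1,\dots,V_n)$.

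The conditional mean is $\mathrm E[Y\mid V]=h\sum p_{ij}\psi(t_{ij})$, where $\psi(t)=\{\gamma(u+ht)-\gamma(u)\}/h$ is bounded uniformly in $n$. By (10), its variance is
$$\lesssim h^2\kappa^{2/3}\le\kappa^{1/6}(\kappa+h^4)=o(\kappa+h^4).$$

The conditional variance is $\frac14\sum p_{ij}p_{kl}g_{ijkl}$, where $g_{ijkl}$ is the covariance in (A5). Put
$$W=\sum\tilde w_{ij}\tilde w_{kl}\,g_{ijkl},\qquad W^*=\sum\tilde w_{ij}\tilde w_{kl}\,|g_{ijkl}|.$$
On $\Omega$, the conditional variance differs from $W/(4m^2)$ by $O(\varepsilon W^*/m^2)$. Off $\Omega$, the difference is $\lesssim1+U(1)^2/m^2$. This contributes $O(\kappa^2)$ to the mean, by the Cauchy–Schwarz inequality and lemma 1(i)–(ii). Thus
$$\mathrm{Var}[\hat\gamma(u)]=\frac{\mathrm EW}{4m^2}+O\Big(\varepsilon\,\frac{\mathrm EW^*}{m^2}\Big)+o(\kappa+h^4).\tag{11}$$
We split $W$ according to the number of indices shared by $\{i,j\}$ and $\{k,l\}$.

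*Two shared indices.* The substitution in (8), with the continuity of $g$ and of translation in $L^1$, shows that these terms contribute
$$2n(n-1)\,\mathrm E[\tilde w_{12}^2\,g_{1212}]=2N\Big\{u^{d-1}d_KB_d(u)\int\frac{f^2}{H^2}+o(1)\Big\}\tag{12}$$
to $\mathrm EW$. They contribute $O(N)$ to $\mathrm EW^*$.

*One shared index.* By (7), these terms contribute $O(n^3\rho^2)=O(N^2/n)$ to both means.

*No shared index.* With $r=u+ht$ and $r'=u+ht'$, substitute
$$v_1=v,\qquad v_2=v-\frac{r\theta}\lambda,\qquad v_3=v-\frac{y-r'\theta'}\lambda,\qquad v_4=v-\frac y\lambda$$
for $V_1,\dots,V_4$. The contribution to $\mathrm EW$ is
$$\{1+o(1)\}\frac{N^2}{\lambda^d}\int K(t)K(t')(rr')^{d-1}g(r\theta,y-r'\theta',y)\Big[\int\prod_{i=1}^4\phi(v_i)\,dv\Big]dy\,dt\,dt'\,d\theta\,d\theta'.\tag{13}$$
The bracket is bounded, vanishes for $\|y\|>\lambda\operatorname{diam}D_0$, and converges pointwise to $\int\phi^4=\int f^4/H^2$. The factor $g$ is dominated by $\bar g(y)$. Combining the three cases,
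$$\frac{\mathrm EW^*}{m^2}\lesssim\kappa+\lambda^{-d}\int_{\|y\|\le\lambda\operatorname{diam}D_0}\bar g(y)\,dy.\tag{14}$$
The right-hand side tends to zero, because $\bar g$ is bounded and vanishes at infinity. By (11), $\mathrm{Var}[\hat\gamma(u)]\to0$.

Now assume (B2). Then (14) is $O(\kappa+\lambda^{-d})$. By dominated convergence, and since $\delta\to\infty$, expression (13) equals
$$\frac{N^2}{\lambda^d}\Big\{u^{2d-2}D_d(u)\int\frac{f^4}{H^2}+o(1)\Big\}.$$
Insert this and (12) into (11), take $m$ from (9), and recall that $n^{-1}=o(\lambda^{-d})$. We obtain
$$\mathrm{Var}[\hat\gamma(u)]=\frac{B_d(u)d_KE_d}{2u^{d-1}A_d^2}\,\frac1N+\frac{D_d(u)G_d}{4A_d^2}\,\frac1{\lambda^d}+o\Big(\frac1N+\frac1{\lambda^d}+h^4\Big),$$
which is (6), by remark 2. ∎

## References

Bilchouris, A. & Olenko, A. (2024). On nonparametric estimation of covariograms. arXiv:2408.01628.

Cressie, N. (1993). *Statistics for spatial data*. Wiley, New York.

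Efron, B. & Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Fan, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87**, 998–1004.

García-Soidán, P., Febrero-Bande, M. & González-Manteiga, W. (2004). Nonparametric kernel estimation of an isotropic variogram. *J. Statist. Plann. Inference* **121**, 65–92.

Hall, P., Fisher, N. I. & Hoffmann, B. (1994). On the nonparametric estimation of covariance functions. *Ann. Statist.* **22**, 2115–2134.

Hall, P. & Patil, P. (1994). Properties of nonparametric estimators of autocovariance for stationary random fields. *Probab. Theory Related Fields* **99**, 399–424.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Kovitz, J. L. & Christakos, G. (2004). Spatial statistics of clustered data. *Stoch. Environ. Res. Risk Assess.* **18**, 147–166.

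Li, B., Genton, M. G. & Sherman, M. (2008). On the asymptotic joint distribution of sample space–time covariance estimators. *Bernoulli* **14**, 228–248.

Matheron, G. (1963). Principles of geostatistics. *Economic Geology* **58**, 1246–1266.

Menezes, R. (2005). *Assessing spatial dependency under non-standard sampling*. PhD thesis, University of Santiago de Compostela.

Menezes, R., García-Soidán, P. & Febrero-Bande, M. (2008). A kernel variogram estimator for clustered data. *Scand. J. Statist.* **35**, 18–37.

Penrose, M. (2003). *Random geometric graphs*. Oxford University Press, Oxford.

SAS Institute (n.d.). The VARIOGRAM procedure: semivariance computation. In *SAS/STAT user's guide*. SAS Institute, Cary, NC.
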